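# On the Global Convergence Exponent of Network-GIANT: The exact price of the harmonic mean of Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT is a fully distributed Newton-type method that in effect replaces the arithmetic mean of the local Hessians by their harmonic mean. For $\mu$-strongly convex, $L$-smooth costs and a small step size $\eta$, its known global rate is about $1-\eta/\kappa$, where $\kappa=L/\mu$. Damped Newton achieves about $1-\eta$. Since the harmonic mean is the smaller matrix, Network-GIANT with small steps keeps up with Newton's method near the optimum. We ask whether it also does so far from the optimum. It does not, and we compute the loss. If the two means differ by at most $\gamma$, the worst-case global rate is $1-\eta r+O(\eta^2)$, with $r=1-\gamma/(8\mu)$ for $\gamma\le6\mu$ and $r=4\mu^2/(\gamma-2\mu)^2$ for $\gamma\ge6\mu$. For $\gamma>2\mu$, the optimal shift of the local Hessians is $(\gamma-2\mu)/4$, and it raises $r$ to order $\mu/\gamma$. If instead the local Hessians lie within a factor $1\pm\varepsilon$ of their average, then $r$ has order $1/(1+\varepsilon^4\kappa)$, already for three agents in three dimensions.

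## I. Introduction

In fully distributed optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbours. Gradient tracking does this at a linear rate for smooth, strongly convex costs [2], and exact worst-case rates are now available for its main variants [3]. These rates deteriorate with the condition number $\kappa$.

Curvature information removes this dependence in two senses. Locally, any constant-factor spectral approximation of the Hessian gives a rate independent of $\kappa$ [7]. Globally, the Newton flow $\dot x=-[\nabla^2f(x)]^{-1}\nabla f(x)$ satisfies $\nabla f(x(t))=e^{-t}\nabla f(x(0))$ from every starting point. We say that its *global exponent* is $1$.

Network-GIANT [5], the peer-to-peer version of GIANT [4], uses curvature without transmitting matrices. Each node applies its own inverse Hessian to a tracked gradient, so the network works with the harmonic mean $H_{app}$ of the local Hessians in place of their arithmetic mean $H_{tr}$. Das, Schenato and Dey [1] give two rates for it. Their global rate is $1-\eta/\kappa+O(\eta^2)$, and the same factor $1/\kappa$ appears for the heavy-ball variant [6]. Their asymptotic rate is $1-\eta(1-\gamma/\mu)$, under the condition $\|H_{tr}-H_{app}\|\le\gamma<\mu$.

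However, $H_{app}\preceq H_{tr}$ always holds, so all eigenvalues of $H_{app}^{-1}H_{tr}$ are at least $1$. To first order in $\eta$, the error $\gamma$ therefore costs nothing near the optimum, and nothing on quadratic problems. This leads to our question: *does the harmonic mean inherit the global exponent of Newton's method, and if not, how much does it lose?*

The closest earlier results are sufficient conditions. The residual condition for approximate Newton flows ([8], [9, Lemma 5]) yields the exponent $1-\gamma/\mu$ and is silent for $\gamma\ge\mu$. Hessian stability [10] yields an exponent inversely proportional to the relative variation of the Hessian, which can be $\kappa$. Regularized methods have guarantees in terms of $\max_i\|\nabla^2f_i-\nabla^2f\|$ [11], [12], a quantity that $\gamma$ does not control, or in terms of the error of a centrally available Hessian estimate [13]. We know of no earlier determination of the worst-case exponent.

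### Contributions

- We determine the worst-case global exponent for every $\gamma$. It is positive without the restriction $\gamma<\mu$ and without any bound on $\kappa$. For $\gamma<\mu$, the true loss is one eighth of the known bound.
- We determine the exponent for every shift $\lambda I$ of the local Hessians, and we find the best shift. For large $\gamma/\mu$, it improves the exponent from about $4(\mu/\gamma)^2$ to about $4\mu/\gamma$.
- With both $\kappa$ and $\gamma$ prescribed, we show that the exponent is asymptotic to $1/\kappa+4(\mu/\gamma)^2$. The global exponent in [1] is thus asymptotically exact when $\gamma\gg\sqrt{\mu L}$, and pessimistic when $\gamma\ll\sqrt{\mu L}$.
- We show that relative similarity $\varepsilon$ of the local Hessians keeps the exponent bounded away from zero if and only if $\varepsilon=O(\kappa^{-1/4})$.

The slow examples are helices along which the Hessians rotate together with the gradient. Their construction uses the interpolation theorem of Taylor, Hendrickx and Glineur [14], standard logarithmic cutoffs, and rank-one oscillations (laminates) from the calculus of variations [15].

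## II. Problem Formulation

A network of $N$ nodes seeks the minimizer $x^\star$ of
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^n .$$
Vectors are columns, and $\|\cdot\|$ is the Euclidean or the spectral norm.

**Assumption 1.** The weight matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^T\|<1$.

**Assumption 2.** Each $f_i$ satisfies $\mu I\preceq\nabla^2f_i\preceq LI$, and its Hessian is $\bar L$-Lipschitz.

Define
$$H_{tr}(x)=\nabla^2f(x),\qquad H_{app}(x)=\Big(\frac1N\sum_i[\nabla^2f_i(x)]^{-1}\Big)^{-1}.$$
We measure heterogeneity by one of the next two assumptions.

**Assumption 3.** $\|H_{tr}(x)-H_{app}(x)\|\le\gamma$ for all $x$.

**Assumption 4.** $(1-\varepsilon)H_{tr}(x)\preceq\nabla^2f_i(x)\preceq(1+\varepsilon)H_{tr}(x)$ for all $x$ and $i$.

**Remark 1.** In [1], the bound $\gamma$ is also imposed when each node evaluates its Hessian at a different point. That hypothesis is stronger, so our guarantees apply under it. It restricts nonlinearity as well as heterogeneity: two identical scalar costs whose curvature takes the values $\mu$ and $L$ would need $\gamma\ge(L-\mu)^2/(2L+2\mu)$. Our sharpness statements refer to Assumption 3, under which identical costs have $\gamma=0$.

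## III. Algorithm Description

Given a shift $\lambda\ge0$ and $s_i^0=\nabla f_i(x_i^0)$, the nodes iterate
$$
\begin{aligned}
x_i^{k+1}&=\sum_jw_{ij}x_j^k-\eta\,[\nabla^2f_i(x_i^k)+\lambda I]^{-1}s_i^k,\\
s_i^{k+1}&=\sum_jw_{ij}s_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k).
\end{aligned}\tag{1}
$$
For $\lambda=0$ this is Network-GIANT in the form studied in [1]. We write $\bar x_k$ and $\bar s_k$ for the network averages.

Dividing the costs and $\lambda$ by $\mu$ does not change the iterates $x_i^k$. **From now on $\mu=1$.** Thus $L=\kappa$, and $\gamma,\lambda,\bar L$ are measured in units of $\mu$.

Theorem 1 shows that, as $\eta\to0$, the average $\bar x_{\lfloor t/\eta\rfloor}$ follows the *harmonic flow*
$$\dot x=-B_\lambda(x)^{-1}\nabla f(x),\qquad B_\lambda=\Big(\frac1N\sum_i[\nabla^2f_i+\lambda I]^{-1}\Big)^{-1}.\tag{2}$$

**Definition 1.** The *global exponent* $r^\star$ of a class of problems is the supremum of the numbers $r$ such that every solution of (2), for every problem in the class, satisfies
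$$\|x(t)-x^\star\|\le Ce^{-rt}\|x(0)-x^\star\|,\qquad t\ge0 .$$
Here $C$ may depend on $r,\lambda,N,n$ and the constants in the assumptions, but not otherwise on the costs or on $x(0)$. Unless stated otherwise, a class contains all values of $N$, $n$ and $\bar L$.

## IV. Convergence Analysis

Two scalars govern the analysis. For $x\ne x^\star$, put $g=\nabla f(x)$, $u=B_\lambda(x)^{-1}g$, and
$$a(x)=\frac{g^Tu}{\|g\|^2},\qquad h(x)=\frac{g^TH_{tr}u}{\|g\|^2}.$$
Along (2) we have $\dot f=-a\|g\|^2$ and $\frac{d}{dt}\frac12\|g\|^2=-h\|g\|^2$. For Newton's flow, $h=1$. For the harmonic flow, $h$ can be negative and $a$ can be as small as $1/\kappa$. The analysis rests on the fact that bounded heterogeneity prevents both from being too small at once.

### A. Global Linear Convergence

We call $r\in(0,1]$ *certified* if there is a constant $\theta\in[0,1]$ with
$$\theta a(x)+(1-\theta)h(x)\ge r\quad\text{for all }x\ne x^\star.\tag{3}$$
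The choice $\theta=1$ always certifies $1/(\kappa+\lambda)$.

**Lemma 1.**

(a) Under Assumption 2, $(1+\lambda)I\preceq H_{app}+\lambda I\preceq B_\lambda\preceq H_{tr}+\lambda I$.

(b) If $0\preceq E\preceq cI$, then $p^TEq\ge-\frac c2(\|p\|\|q\|-p^Tq)$. Equality holds for $E=cvv^T$ when $v$ is a unit vector parallel to $p/\|p\|-q/\|q\|\neq0$.

(c) Let $\phi_1,\phi_2$ be continuous convex functions on a compact interval. Suppose that for every $x\ne x^\star$ there is an $s$ with $a(x)\ge\phi_1(s)$ and $h(x)\ge\phi_2(s)$. Then (3) holds for some $\theta$, with $r=\min_s\max\{\phi_1(s),\phi_2(s)\}$.

*Proof.* (a) The first inequality holds because inversion reverses the matrix order. By the variational formula for parallel sums [16], $z^TB_\lambda z$ is the minimum of $\frac1N\sum_iz_i^T(\nabla^2f_i+\lambda I)z_i$ subject to $\frac1N\sum_iz_i=z$. Minimizing the Hessian part and the $\lambda$ part separately gives the second inequality. Taking $z_i=z$ gives the third.

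(b) Use $\|E-\frac c2I\|\le\frac c2$. The equality case follows by substitution.

(c) Apply the minimax theorem to $\theta\phi_1(s)+(1-\theta)\phi_2(s)$. ∎

Let $e^c_k$ and $e^g_k$ be the root-mean-square values over $i$ of $\|x_i^k-\bar x_k\|$ and $\|s_i^k-\bar s_k\|$. Define
$$D_k=e_k^g+\frac{4\kappa}{1-\sigma}e_k^c,\qquad E_0=\|\nabla f(\bar x_0)\|+D_0,\qquad K=\frac{41\kappa^2(\sqrt\kappa+\bar LE_0)}{(1-\sigma)^2}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $r$ be certified. If $0<\eta\le r/K$, then
$$\max\{\|\bar x_k-x^\star\|,\;D_k\}\le E_0\,(1-\eta r+K\eta^2)^k\quad\text{for all }k\ge0.\tag{4}$$
As $\eta\to0$, $\bar x_{\lfloor t/\eta\rfloor}$ converges, uniformly on bounded time intervals, to the solution of (2) with $x(0)=\bar x_0$. This solution satisfies $\|x(t)-x^\star\|\le e^{-rt}\|\nabla f(x(0))\|$.

*Proof.* See Appendix I. ∎

In particular, $r^\star\ge r$ whenever $r$ is certified throughout a class.

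### B. Construction of Slow Trajectories

We now prove a converse: a single unfavourable arrangement of Hessians can be sustained along an arbitrarily long trajectory. The agents will take turns holding the large and the small curvatures, according to the following schedule.

Let $-m<d_-<0<d_+$ and $0<\ell<m$. An *$N$-profile* for $(m,d_\pm,\ell)$ is a smooth $1$-periodic function $d:\mathbb R\to[d_-,d_+]$ such that, for all $s$,
$$\sum_{i=1}^Nd(s+\tfrac iN)=0,\qquad\frac1N\sum_{i=1}^N\frac1{m+d(s+\frac iN)}=\frac1{m-\ell}.\tag{5}$$

**Lemma 2.** An $N$-profile exists

(a) for all sufficiently large $N$, if $\ell<\ell^*:=|d_-|d_+/(m+d_++d_-)$;

(b) for every $N\ge3$, if $d_-=-d_+$ and $\ell\le d_+^2/(5m)$.

*Proof.* Let $\psi$ be a trigonometric polynomial of degree less than $N$, with mean zero and values in $[d_-,d_+]$. Its $N$ shifts sum to zero. Put
$$S(s,\alpha)=\frac1N\sum_i\frac1{m+\alpha\psi(s+i/N)}.$$
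Suppose that $S(s,1)\ge1/(m-\ell)$ for all $s$. Then $S$ is strictly convex in $\alpha$, with value $1/m$ and slope zero at $\alpha=0$. Hence $S(s,\alpha)=1/(m-\ell)$ has a unique root $\alpha(s)\in(0,1]$. This root is $1/N$-periodic, and it is smooth by the implicit function theorem. So $d=\alpha\psi$ is a profile, and it remains to choose $\psi$.

For (a), take a mean-zero step function $\psi_0$ with values $d_\pm$. It satisfies $\int_0^1(m+\psi_0)^{-1}=1/(m-\ell^*)$. Its Fejér means have mean zero, take values in $[d_-,d_+]$, and converge to it in $L^1$. One of them therefore has $\int_0^1(m+\psi)^{-1}>1/(m-\ell)$. As $N\to\infty$, $S(s,1)$ converges to this integral uniformly in $s$.

For (b), take $\psi=d_+\cos2\pi s$. The squares of its shifts average to $d_+^2/2$. From $\frac1{m+\psi}=\frac1m-\frac\psi{m^2}+\frac{\psi^2}{m^2(m+\psi)}$ and $d_+<m$, we get
$$S(s,1)\ge\frac1m\Big(1+\frac{d_+^2}{4m^2}\Big)\ge\frac1{m-d_+^2/(5m)}.\qquad∎$$

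**Theorem 2.** Let $H\in\mathbb R^{2\times2}$ be symmetric, $v\in\mathbb R^2\setminus\{0\}$ and $d_-<0<d_+$, with $I\prec H+d_\pm vv^T\prec\kappa I$. Put $m=1/(v^T(H+\lambda I)^{-1}v)$, and suppose that an $N$-profile exists for $(m,d_\pm,\ell)$. For a unit vector $g\in\mathbb R^2$, put
$$u=(H+\lambda I-\ell vv^T)^{-1}g,\qquad a=g^Tu,\qquad h=g^THu,$$
and suppose that $a<h<\kappa a$. Fix
$$\gamma>|d_-|\,\|v\|^2,\qquad\varepsilon>\max\{|d_-|,d_+\}\,v^TH^{-1}v .$$
Then, for all $T,\bar L>0$, there are smooth costs $f_1,\dots,f_N$ on $\mathbb R^3$ satisfying Assumptions 2–4, and a point $x_0\ne x^\star$, with the following property. On every $N$-node network satisfying Assumption 1, iteration (1) started from $x_i^0=x_0$ has $E_0\le2\kappa\|x_0-x^\star\|$ and, for all sufficiently small $\eta$,
$$\|\bar x_k-x^\star\|\ge\tfrac12e^{-h\eta k}\|x_0-x^\star\|,\qquad0\le k\le T/\eta.\tag{6}$$
In particular, $r^\star\le h$ for every class containing these problems.

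*Proof.* See Appendix II. ∎

### C. The Exact Exponent

**Theorem 3.** Let $\gamma>0$. Consider the class of problems satisfying Assumptions 2 and 3, with $\kappa$ unrestricted. Its global exponent is certified, and it equals
$$r(\gamma,\lambda)=\min_{0\le\alpha\le\frac1{1+\lambda}}\max\Big\{\alpha,\;1-\lambda\alpha-\frac\gamma2\Big(\sqrt{\frac\alpha{1+\lambda}}-\alpha\Big)\Big\}.\tag{7}$$
For Network-GIANT itself,
$$r(\gamma,0)=\begin{cases}1-\gamma/8,&\gamma\le6,\\[2pt]4/(\gamma-2)^2,&\gamma\ge6.\end{cases}\tag{8}$$
For $\gamma\le2$, the shift $\lambda=0$ maximizes (7). For $\gamma\ge2$, the shift $\lambda=(\gamma-2)/4$ maximizes it, and
$$\max_{\lambda\ge0}r(\gamma,\lambda)=\frac{4(\gamma+1)}{(\gamma+2)^2}.\tag{9}$$

*Proof.* See Appendix III. ∎

**Remark 2.** The shift moves $B_\lambda^{-1}$ down in the matrix order, yet for $\gamma>2$ it makes the worst case faster. The benefit is confined to the global phase. At $x^\star$, the unshifted flow has Jacobian $-H_{app}^{-1}H_{tr}$, so its local exponent is at least $1$. The shifted flow has exponent $1/(1+\lambda)$ on the costs $f_i=\frac12\|x\|^2$.

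The next result restores the dependence on $\kappa$.

**Theorem 4.** Let $\lambda=0$, and let $r^\star(\kappa,\gamma)$ be the global exponent under Assumptions 2 and 3 with both constants prescribed. As $\min\{\kappa,\gamma\}\to\infty$,
$$r^\star(\kappa,\gamma)=(1+o(1))\Big(\frac1\kappa+\frac4{\gamma^2}\Big).$$

*Proof.* See Appendix IV. ∎

Without a heterogeneity bound, the harmonic flow is thus a factor $(1+o(1))\kappa$ slower than Newton's flow in the worst case. A loss of the same order persists when the local Hessians agree to within any fixed percentage.

**Theorem 5.** Let $\lambda=0$ and $0<\varepsilon\le\frac12$. Consider Assumptions 2 and 4 with $\kappa$ and $\varepsilon$ prescribed. Define $\Psi(z)=1-z/4$ for $z\le2$, and $\Psi(z)=4/(4+z^2)$ for $z\ge2$.

(a) For every fixed $N\ge3$,
$$\Psi\Big(\frac{\varepsilon^2\sqrt\kappa}{1-\varepsilon^2}\Big)\le r^\star\le\min\Big\{1,\frac{2000}{\varepsilon^4\kappa}\Big\},$$
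and the left-hand side is certified. Hence $r^\star=\Theta\big(1/(1+\varepsilon^4\kappa)\big)$.

(b) With $N$ unrestricted, if $\kappa\to\infty$ and $\varepsilon^2\sqrt\kappa\to z\in(0,\infty)$, then $r^\star\to\Psi(z)$.

*Proof.* See Appendix V. ∎

**Remark 3.** Theorems 3–5 determine the coefficient of $\eta$ in the global rate. The step size allowed by Theorem 1 is conservative, and it still depends on $\kappa$, $\sigma$ and $\bar LE_0$. We do not claim an iteration count independent of $\kappa$.

## V. Numerical Illustration

The values below are evaluations of the formulas, not simulations.

| $\gamma/\mu$ | 0.5 | 1 | 2 | 6 | 10 | 50 |
|---|---|---|---|---|---|---|
| Earlier exponent $1-\gamma/\mu$ | 0.5 | none | none | none | none | none |
| Exact exponent, $\lambda=0$ | 0.9375 | 0.875 | 0.75 | 0.25 | 0.0625 | 0.0017 |
| Optimal $\lambda/\mu$ | 0 | 0 | 0 | 1 | 2 | 12 |
| Exact exponent, optimal $\lambda$ | 0.9375 | 0.875 | 0.75 | 0.4375 | 0.3056 | 0.0754 |

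The hypotheses of Theorem 2 can be checked by hand. Take $\lambda=0$, $\kappa=10^5$ and
$$H=\operatorname{diag}(4,\,40000),\quad v=(2,-200)^T,\quad d_\pm=\pm\tfrac14,\quad\ell=\tfrac1{42},\quad g=\tfrac1{13}(5,12)^T.$$
Then $m=\frac12$, Lemma 2(b) applies, $a\approx0.038$ and $h\approx0.137$. So three agents whose Hessians stay within 51% of their average can follow, for arbitrarily long, a trajectory whose exponent is less than one seventh of Newton's.

## VI. Conclusions

With small steps, the harmonic mean of the Hessians loses nothing against the true Hessian near the optimum, but it can lose a factor $\kappa$ globally. Under a bound $\gamma$ on the difference of the two means, the global exponent is exactly (8), and the optimal shift improves it to (9). Our slow examples are three-dimensional and adversarial. The exact exponent in two dimensions, and the exponent for structured losses such as logistic regression, remain open.

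## Appendix I: Proof of Theorem 1

Write $g_k=\nabla f(\bar x_k)$ and $\Gamma=\kappa+\sqrt\kappa\,\bar LE_0$, so that $K=41\kappa^{3/2}\Gamma/(1-\sigma)^2$.

**Consensus and tracking errors.** We follow the scheme of [2] and [1]. By induction, $\bar s_k=\frac1N\sum_i\nabla f_i(x_i^k)$. Hence the root-mean-square value of $\|s_i^k-g_k\|$ is at most $e^g_k+\kappa e^c_k\le D_k$. Since the inverse matrices in (1) have norm at most $1$ and $\|W-I\|\le2$,
$$e^c_{k+1}\le\sigma e^c_k+\eta(D_k+\|g_k\|),\qquad e^g_{k+1}\le\sigma e^g_k+2\kappa e^c_k+\kappa\eta(D_k+\|g_k\|).$$
It follows that $D_{k+1}\le\frac{1+\sigma}2D_k+\frac{5\kappa\eta}{1-\sigma}(D_k+\|g_k\|)$. As $\eta\le(1-\sigma)^2/(40\kappa)$,
$$D_{k+1}\le\Big(1-\tfrac38(1-\sigma)\Big)D_k+\frac{5\kappa\eta}{1-\sigma}\|g_k\|.\tag{10}$$
The maps $x\mapsto[\nabla^2f_i(x)+\lambda I]^{-1}$ are $\bar L$-Lipschitz. Averaging (1) therefore gives
$$\bar x_{k+1}=\bar x_k-\eta B_\lambda(\bar x_k)^{-1}g_k-\eta\xi_k,\qquad\|\xi_k\|\le\big(1+\bar L\|g_k\|/\kappa\big)D_k.\tag{11}$$

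**Optimality gap.** With $\theta$ from (3), define
$$U(x)=\big[2\theta(f(x)-f(x^\star))+(1-\theta)\|\nabla f(x)\|^2\big]^{1/2}.$$
Strong convexity and smoothness give
$$\|x-x^\star\|\le U\le\|\nabla f\|\le\sqrt\kappa\,U.$$
Both $\sqrt{2(f-f(x^\star))}$ and $\|\nabla f\|$ are $\kappa$-Lipschitz, and hence so is $U$.

Let $x^+=x-\eta u$, and recall that $\|u\|\le\|g\|$. Then
$$
\begin{aligned}
2f(x^+)&\le2f(x)-(2\eta a-\kappa\eta^2)\|g\|^2,\\
\|g-\eta H_{tr}u\|^2&\le(1-2\eta h+\kappa^2\eta^2)\|g\|^2,\\
\|\nabla f(x^+)-(g-\eta H_{tr}u)\|&\le\tfrac12\bar L\eta^2\|g\|^2.
\end{aligned}
$$
Using (3) and $\kappa^2\eta\le2r$, we obtain
$$U(x^+)\le(1-2\eta r+\kappa^2\eta^2)^{1/2}\,U(x)+\tfrac12\kappa\bar L\eta^2U(x)^2.$$
Put $U_k=U(\bar x_k)$. Whenever $U_k\le E_0$, this estimate and (11) yield
$$U_{k+1}\le\big(1-\eta r+\tfrac12\kappa\Gamma\eta^2\big)U_k+\eta\Gamma D_k.\tag{12}$$

**Combination.** Let $\rho=1-\eta r+K\eta^2$, and note that $1-\frac14(1-\sigma)\le\rho\le1$. Let $\alpha=8\eta\Gamma/(1-\sigma)\le1$ and $\Phi_k=U_k+\alpha D_k$, so that $\Phi_0\le E_0$. If $\Phi_k\le E_0$, then (10) and (12) give
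$$\Phi_{k+1}\le\Big(1-\eta r+\tfrac12\kappa\Gamma\eta^2+\frac{40\kappa^{3/2}\Gamma\eta^2}{(1-\sigma)^2}\Big)U_k+\Big(1-\frac{1-\sigma}4\Big)\alpha D_k\le\rho\,\Phi_k.$$
By induction, $U_k\le E_0\rho^k$. Since $5\kappa^{3/2}\eta/(1-\sigma)\le(1-\sigma)/8$, a second induction using (10) gives $D_k\le E_0\rho^k$. This proves (4).

**The limit.** By (4), the iterates are bounded uniformly in small $\eta$. By (10), $D_k\le(1-\frac38(1-\sigma))^kD_0+O(\eta)$, so $\sum_{k\le T/\eta}\eta\|\xi_k\|=O(\eta)$. Thus (11) is an Euler scheme for the locally Lipschitz equation (2), with total perturbation $O(\eta)$. It converges by Gronwall's inequality. Along (2), condition (3) gives $\frac d{dt}U^2\le-2r\|g\|^2\le-2rU^2$, which proves the last claim. ∎

## Appendix II: Proof of Theorem 2

Rotate coordinates so that $g=e_1$. Embed $\mathbb R^2$ in $\mathbb R^3$, and extend $H$ by a third diagonal entry equal to one of its eigenvalues. Write $Hu=he_1+be_2$. Choose $1<\mu'<L'<\kappa$ such that $\mu'I\prec H\prec L'I$ and $\mu'a<h<L'a$.

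**Step 1: A helix.** For $\omega>0$, define the skew-symmetric matrix $\Omega$ by
$$\Omega e_1=-be_2,\qquad\Omega e_2=be_1+\omega e_3,\qquad\Omega e_3=-\omega e_2.$$
Then $(hI-\Omega)e_1=Hu$. Put $R_t=e^{t\Omega}$, $H_t=R_tHR_t^T$, $v_t=R_tv$, and
$$X(t)=e^{-ht}R_t(hI-\Omega)^{-1}u,\qquad G(t)=e^{-ht}R_te_1,\qquad F(t)=\frac a{2h}e^{-2ht}.$$
These will be the position, the gradient and the function value. Since $\dot X=-e^{-ht}R_tu$,
$$\dot F=G^T\dot X,\qquad\dot G=H_t\dot X,\qquad\dot X=-(H_t+\lambda I-\ell v_tv_t^T)^{-1}G.\tag{13}$$
Moreover, $\|X(t)\|=e^{-ht}\|X(0)\|>0$.

**Step 2: Convex interpolation.** We use [14, Theorem 4]. It states that finitely many triples $(x_j,g_j,F_j)$ are the points, gradients and values of a $\mu'$-strongly convex, $L'$-smooth function if and only if, for all $i,j$,
$$F_i-F_j-g_j^T\Delta x-\frac{\mu'}2\|\Delta x\|^2-\frac{\|\Delta g-\mu'\Delta x\|^2}{2(L'-\mu')}\ge0,$$
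where $\Delta x=x_i-x_j$ and $\Delta g=g_i-g_j$.

Let $J(s,t)$ be the left-hand side when $j$ is the triple $(X,G,F)$ at time $s$ and $i$ is the triple at time $t$. Then $J(s,s)=0$ and
$$(L'-\mu')\,\partial_tJ=(\Delta g-\mu'\Delta x)^T\big(L'\dot X(t)-\dot G(t)\big).$$
With $p=(H-\mu'I)u$ and $q=(L'I-H)u$, this gives
$$(L'-\mu')J(s,t)=\int_s^t\!\!\int_s^\tau e^{-h(\tau+\tau')}\,p^TR_{\tau-\tau'}\,q\;d\tau'd\tau .$$
The vectors $p$ and $q$ have zero third components. By the choice of $\mu'$ and $L'$,
$$p_1q_1=(h-\mu'a)(L'a-h)>0,\qquad p^Tq>0.$$

Let $\nu=\sqrt{\omega^2+b^2}$. Rodrigues' formula $R_t=I+\frac{\sin\nu t}\nu\Omega+\frac{1-\cos\nu t}{\nu^2}\Omega^2$ shows that, uniformly in $t$,
$$p^TR_tq=p_1q_1+p_2q_2\cos\nu t+O(1/\nu).$$
Put $Z_\nu=\big|\int_s^te^{(-h+\mathrm i\nu)\tau}d\tau\big|^2$, so that $0\le Z_\nu\le Z_0$. The integral of a symmetric kernel over the triangle is half its integral over the square. Hence, for either order of $s$ and $t$,
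$$
\begin{aligned}
2(L'-\mu')J(s,t)&\ge p_1q_1Z_0+p_2q_2Z_\nu-O(1/\nu)Z_0\\
&\ge\big(\min\{p_1q_1,\,p^Tq\}-O(1/\nu)\big)Z_0.
\end{aligned}
$$
Fix $\omega$ so large that $J\ge0$ for all $s,t$. By continuity, we may add the triple $(0,0,0)$, which corresponds to $t=\infty$.

Apply the interpolation theorem to this triple together with increasing finite sets of times whose union is dense in $[0,T]$. The Arzelà–Ascoli theorem, applied to the gradients, gives a $\mu'$-strongly convex, $L'$-smooth limit $\tilde f$. Its minimizer is $0$, and it satisfies $\tilde f(X(t))=F(t)$ and $\nabla\tilde f(X(t))=G(t)$ on $[0,T]$.

**Step 3: Prescribing the Hessian.** The function $\tau(x)=h^{-1}\log(\|X(0)\|/\|x\|)$ is smooth away from $0$, and $\tau(X(t))=t$. With $z=x-X(t)$, set
$$Q(t,x)=F(t)+G(t)^Tz+\tfrac12z^TH_tz,\qquad V(t,x)=\int_0^tv_s^T\dot X(s)\,ds+v_t^Tz.$$
Define $f^\circ(x)=Q(\tau(x),x)$ and $\vartheta(x)=V(\tau(x),x)$. By (13), $\partial_tQ=\frac12z^T\dot H_tz$, and directly $\partial_tV=\dot v_t^Tz$. Near $X(t)$ we have $|\tau(x)-t|=O(\|z\|)$, so $f^\circ(x)=Q(t,x)+O(\|z\|^3)$ and $\vartheta(x)=V(t,x)+O(\|z\|^2)$. Consequently, at $x=X(t)$,
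$$f^\circ=F(t),\qquad\nabla f^\circ=G(t),\qquad\nabla^2f^\circ=H_t,\qquad\nabla\vartheta=v_t.\tag{14}$$

Let $\delta(x)$ be the distance from $x$ to the arc $\mathcal A=X([0,T])$. The difference $f^\circ-\tilde f$ vanishes on $\mathcal A$ together with its gradient, and that gradient is Lipschitz near $\mathcal A$. So the difference is $O(\delta^2)$ and its gradient is $O(\delta)$.

Choose smooth functions $\chi_j:\mathbb R^3\to[0,1]$ that equal $1$ for $\delta\le2^{-j-1}$ and $0$ for $\delta\ge2^{-j}$, with first and second derivatives $O(2^j)$ and $O(4^j)$. Let $\chi=\frac1{j_0}\sum_{j=j_0+1}^{2j_0}\chi_j$. At each point at most one summand has nonzero derivatives, so
$$\|\nabla\chi\|=O\Big(\frac1{j_0\delta}\Big),\qquad\|\nabla^2\chi\|=O\Big(\frac1{j_0\delta^2}\Big).$$
The function $\hat f=\tilde f+\chi(f^\circ-\tilde f)$ has a Lipschitz gradient, and almost everywhere
$$\nabla^2\hat f=(1-\chi)\nabla^2\tilde f+\chi\nabla^2f^\circ+O(1/j_0).$$
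Fix $j_0$ large. By (14), the eigenvalues of $\nabla^2\hat f$ then lie in a compact subinterval of $(1,\kappa)$. Also, $\hat f=f^\circ$ near $\mathcal A$, and $\nabla\hat f(0)=0$.

**Step 4: Splitting among the agents.** Let $d$ be the profile. By (5) it has mean zero, so $d=\varphi''$ for a $1$-periodic function $\varphi$ of mean zero. The sum $\sum_i\varphi(s+i/N)$ is affine, periodic and of mean zero, and hence vanishes.

Take a smooth cutoff $\zeta:\mathbb R^3\to[0,1]$ that equals $1$ near $\mathcal A$ and has compact support in an open neighbourhood of $\mathcal A$ on which $\hat f=f^\circ$. For large $M$, let $f$ be the mollification of $\hat f$ at scale $1/M$, and define
$$f_i(x)=f(x)+M^{-2}\zeta(x)\,\varphi\big(M\vartheta(x)+i/N\big).$$
These costs are smooth, have bounded third derivatives, and average to $f$. Outside the support of $\zeta$ they coincide, and their Hessians have eigenvalues in $(1,\kappa)$. On the support,
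$$\nabla^2f_i=\nabla^2f^\circ+\zeta\,d(M\vartheta+i/N)\,\nabla\vartheta\nabla\vartheta^T+O(1/M).\tag{15}$$

Choose first the support of $\zeta$ close to $\mathcal A$, and then $M$ large. By (14) and (15), every tuple of local Hessians on the support is then as close as we wish to a tuple $(H_t+d_iv_tv_t^T)_{i\le N}$, with $t\in[0,T]$, $d_i\in[d_-,d_+]$ and $\sum_id_i=0$. These tuples form a compact set, and on that set:

- all eigenvalues lie in $(1,\kappa)$;
- the arithmetic mean is $H_t$, and the harmonic mean lies between $H_t+d_-v_tv_t^T$ and $H_t$, so the two differ by at most $|d_-|\|v\|^2<\gamma$;
- the relative deviations from $H_t$ are $|d_i|\,v^TH^{-1}v<\varepsilon$.

These inequalities are strict, so Assumptions 2–4 hold everywhere, with some finite Lipschitz constant for the Hessians.

**Step 5: The trajectory.** Near $\mathcal A$, the right-hand side of (2) equals $Y(x,M\vartheta(x))+O(1/M)$, where
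$$Y(x,s)=-\frac1N\sum_i\big[\nabla^2f^\circ+\lambda I+d(s+\tfrac iN)\nabla\vartheta\nabla\vartheta^T\big]^{-1}\nabla f^\circ .$$
The function $Y$ is smooth, periodic in $s$, and independent of $M$. With $A=H_t+\lambda I$, the Sherman–Morrison formula reads
$$(A+cv_tv_t^T)^{-1}=A^{-1}-\Big(m-\frac{m^2}{m+c}\Big)A^{-1}v_tv_t^TA^{-1}.$$
This expression is affine in $1/(m+c)$. Hence (5), (13) and (14) give $Y(X(t),s)=\dot X(t)$ for *every* $s$.

Start (2) at $x_0=X(0)$. While $x(t)$ stays near $X(t)$,
$$\|\dot x-\dot X\|\le C_1\|x-X\|+O(1/M),$$
with $C_1$ independent of $M$. Gronwall's inequality gives $\sup_{t\le T}\|x(t)-X(t)\|=O(1/M)$. In addition, $\|x^\star\|\le\|\nabla f(0)\|=O(1/M)$, and the local gradients at $x_0$ differ by $O(1/M)$. For large $M$, therefore, $E_0\le2\kappa\|x_0-x^\star\|$ and
$$\|x(t)-x^\star\|\ge\tfrac34e^{-ht}\|x_0-x^\star\|,\qquad0\le t\le T.$$
The convergence statement in Theorem 1 now gives (6).

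Replacing $f_i$ by $c^2f_i(\cdot/c)$ and $x_0$ by $cx_0$ preserves all these properties and divides the Lipschitz constant of the Hessians by $c$. So any $\bar L>0$ can be met. Since $T$ is arbitrary while $\kappa,\bar L,N$ stay fixed, $r^\star\le h$. ∎

## Appendix III: Proof of Theorem 3

Write $\Lambda=1+\lambda$, and let $\phi(\alpha)$ be the second entry of the maximum in (7). The function $\phi$ is convex, with $\phi(0)=1$ and $\phi(1/\Lambda)=1/\Lambda$. Thus $0<r(\gamma,\lambda)\le1$.

**Guarantee.** Normalize $\|g\|=1$. By Lemma 1(a), the matrix $E=H_{tr}+\lambda I-B_\lambda$ satisfies $0\preceq E\preceq\gamma I$, and $\Lambda\|u\|^2\le a\le1/\Lambda$. Since $H_{tr}u=g-\lambda u+Eu$, Lemma 1(b) gives
$$h\ge1-\lambda a-\tfrac\gamma2(\|u\|-a)\ge\phi(a).\tag{16}$$
By Lemma 1(c), $r(\gamma,\lambda)$ is certified.

**Sharpness.** Fix $r'>r(\gamma,\lambda)$, and let $g=e_1\in\mathbb R^2$. By continuity, there is a vector $u=(a,u_2)^T$ with $u_2>0$ such that
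$$\Lambda\|u\|^2<a<r',\qquad1-\lambda a-\tfrac\gamma2(\|u\|-a)<r'.$$
Put $w=g-\Lambda u$, so that $w^Tu>0$, and take a nonzero vector $z\perp u$. The matrix
$$B=I+\frac{ww^T}{w^Tu}+zz^T$$
satisfies $B\succ I$ and $(B+\lambda I)u=g$. Let $v$ be a unit vector parallel to $u/\|u\|-g$, and let $H=B+\ell vv^T$. The equality case of Lemma 1(b) gives
$$h=g^THu=1-\lambda a-\tfrac\ell2(\|u\|-a).\tag{17}$$
This exceeds $a$ at $\ell=0$, and it is less than $r'$ at $\ell=\gamma$. So some $\ell\in(0,\gamma)$ gives $a<h<r'$.

Choose $d_-\in(-\gamma,-\ell)$ so close to $-\ell$ that $H+d_-vv^T\succ I$. Since $\ell^*\to|d_-|>\ell$ as $d_+\to\infty$, Lemma 2(a) applies for a large $d_+$. Finally, choose $\kappa$ so large that $H+d_+vv^T\prec\kappa I$ and $h<\kappa a$. Theorem 2 gives $r^\star<r'$, which proves (7).

**Evaluation.** Substitute $\alpha=s^2/\Lambda$ with $s\in[0,1]$, and let $s_*=\gamma/(\gamma+2)$. Then
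$$\phi=1-s^2+\frac{\gamma+2}{2\Lambda}\,s(s-s_*),\qquad\phi-\alpha=(1-s)\Big(1-\frac{\gamma-2\Lambda}{2\Lambda}\,s\Big).$$

For $\Lambda=1$, the minimum of $\phi$ is $1-\gamma/8$. It is attained at $s=\frac12$, where $\alpha=\frac14$. This proves (8) for $\gamma\le6$. For $\gamma>6$, the two curves cross at $s=2/(\gamma-2)<\frac12$. The function $\phi$ decreases up to that point and $\alpha$ increases after it, so the crossing is the minimizer. This completes (8).

If $\gamma\le2$, the choice $s=\frac12\ge s_*$ shows that $r(\gamma,\lambda)\le1-\gamma/8$ for all $\lambda$.

Now let $\gamma\ge2$. At $\Lambda=(\gamma+2)/4$ we have $\phi=1-s_*^2+(s-s_*)^2$. So the exponent there is at least $1-s_*^2$, which is the value in (9). To see that no shift does better, put $\Lambda_0=\gamma^2/(4\gamma+4)<\gamma/4$.

- If $\Lambda\ge\Lambda_0$, the choice $s=s_*$ gives $\alpha\le\phi=1-s_*^2$.
- If $\Lambda<\Lambda_0$, the choice $s=2\Lambda/(\gamma-2\Lambda)<1$ gives $\alpha=\phi=4\Lambda/(\gamma-2\Lambda)^2$. This increases with $\Lambda$ and equals $1-s_*^2$ at $\Lambda_0$. ∎

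## Appendix IV: Proof of Theorem 4

**Guarantee.** Let $\|g\|=1$ and $s=\|u\|\le1$. The inequality $u^T(H_{app}-I)(\kappa I-H_{app})u\ge0$ gives $a\ge(1+\kappa s^2)/(1+\kappa)$. By (16), $h\ge1-\gamma s/2$. So Lemma 1(c) certifies
$$r=\min_{0\le s\le1}\max\Big\{\frac{1+\kappa s^2}{1+\kappa},\;1-\frac{\gamma s}2\Big\}.$$
The choice $s=2/\gamma$ shows that $r\to0$. The minimizer satisfies $s\ge2(1-r)/\gamma$. Hence $r\ge(1-o(1))(1/\kappa+4/\gamma^2)$.

**Sharpness.** Replacing $\gamma$ by $\min\{\gamma,\kappa^{2/3}\}$ can only shrink the class, and it changes $1/\kappa+4/\gamma^2$ by a factor $1+o(1)$. We may therefore assume $\gamma=o(\kappa)$.

Fix $\delta\in(0,\frac12)$. Let $B=\operatorname{diag}(1+\delta,(1-\delta)\kappa)$. Let $g$ be the unit vector with positive entries and $g_1=2(1+2\delta)/\gamma$, and put $u=B^{-1}g$. Then
$$a\le\frac{4(1+2\delta)^2}{\gamma^2}+\frac1{(1-\delta)\kappa},\qquad\gamma a\to0,\qquad\frac\gamma2u\to\Big(\frac{1+2\delta}{1+\delta},\,0\Big)^T.$$
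Define $v$ and $H=B+\ell vv^T$ as in Appendix III. By (17), $h=1$ at $\ell=0$, and eventually $h<0$ at $\ell=\gamma-1$. Choose $\ell\in(0,\gamma-1)$ with $h=(1+\delta)a$.

Up to sign, $v\to(1,-1)^T/\sqrt2$. Hence $m=m_0+\ell$, where $m_0=1/(v^TB^{-1}v)$ stays bounded. Take $d_-=-\ell-\delta/2$ and $d_+=\delta\kappa/2$. Then $|d_-|<\gamma$, and eventually $I\prec H+d_\pm vv^T\prec\kappa I$. The condition $\ell<\ell^*$ reads $\ell(m_0-\delta/2)<\delta^2\kappa/4$, which eventually holds because $\ell=o(\kappa)$. Lemma 2(a) and Theorem 2 give $r^\star\le(1+\delta)a$. Since $\delta$ is arbitrary, the result follows. ∎

## Appendix V: Proof of Theorem 5

**Guarantee.** Write $H=H_{tr}$ and $S_i=H^{-1/2}\nabla^2f_i\,H^{-1/2}-I$. Then $\sum_iS_i=0$, $\|S_i\|\le\varepsilon$, and
$$I-S_i\preceq(I+S_i)^{-1}\preceq\frac{I-S_i}{1-\varepsilon^2}.$$
Averaging shows that $E=H^{1/2}H_{app}^{-1}H^{1/2}-I$ satisfies $0\preceq E\preceq cI$, with $c=\varepsilon^2/(1-\varepsilon^2)$.

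Let $\|g\|=1$ and $y=g^TH^{-1}g\in[0,1]$, so that $a\ge y$. From $H+\kappa H^{-1}\preceq(1+\kappa)I$ we get $y\,g^THg\le1+\kappa y(1-y)$. Lemma 1(b) then yields
$$h=1+(H^{1/2}g)^TE\,H^{-1/2}g\ge1-\frac{c\sqrt\kappa}2\sqrt{y(1-y)}.$$
For every $z>0$,
$$\min_{0\le y\le1}\max\Big\{y,\;1-\frac z2\sqrt{y(1-y)}\Big\}=\Psi(z).\tag{18}$$
Indeed, the minimizer is $y=\frac12$ when $z\le2$, and it is the crossing point $y=4/(4+z^2)$ when $z\ge2$. By Lemma 1(c), $\Psi(c\sqrt\kappa)$ is certified for every $N$.

**Sharpness.** Identical quadratic costs show that $r^\star\le1$. For $\kappa\ge3$, take
$$H=\operatorname{diag}\Big(\frac1{1-\varepsilon},\frac\kappa{1+\varepsilon}\Big),\qquad v=\frac{H^{1/2}(1,-1)^T}{\sqrt2},\qquad g=(\sqrt y,\sqrt{1-y})^T,$$
and let $d_+=-d_-<\varepsilon$. Then $m=1$, $\ell^*=d_+^2$ and $I\prec H+d_\pm vv^T\prec\kappa I$. Put $\kappa'=\kappa\frac{1-\varepsilon}{1+\varepsilon}\ge\kappa/3$. The Sherman–Morrison formula gives
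$$g^TH^{-1}g\le a(\ell)\le\frac{g^TH^{-1}g}{1-\ell},\qquad h(\ell)=1-\frac\ell{2(1-\ell)}\Big[\sqrt{y(1-y)}\,\frac{\kappa'+1}{\sqrt{\kappa'}}-1\Big].$$
In both cases below the bracket is positive. Then $h(\ell)\le1<\kappa a(\ell)$, the function $a$ is nondecreasing, the function $h$ is decreasing, and $a(0)<h(0)$.

It follows that every $\ell$ covered by Lemma 2 satisfies
$$r^\star\le\max\{a(\ell),h(\ell)\}.\tag{19}$$
If $a(\ell)<h(\ell)$, this is Theorem 2. Otherwise, apply Theorem 2 just below the point where $a$ and $h$ cross, and pass to the limit.

For (a), we may assume $\varepsilon^4\kappa\ge2000$. Take $d_+^2=5\varepsilon^2/6$, $\ell=\varepsilon^2/6$ and $y=1000/(\varepsilon^4\kappa)\le\frac12$. Lemma 2(b) applies for every $N\ge3$. The bracket is at least $\sqrt{y\kappa/6}-1>12/\varepsilon^2$, so $h(\ell)<0$. Also, $a(\ell)\le\frac{24}{23}(y+\frac3{2\kappa})\le2y$. By (19), $r^\star\le2000/(\varepsilon^4\kappa)$.

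For (b), take $\ell=(1-\varepsilon)\varepsilon^2<d_+^2<\varepsilon^2$, so that Lemma 2(a) applies. For fixed $y\in(0,1)$, we have $a(\ell)\to y$ and $h(\ell)\to1-\frac z2\sqrt{y(1-y)}$. By (18) and (19), $\limsup r^\star\le\Psi(z)$. The guarantee gives the matching lower limit. ∎
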